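# A One-Sided Proof of Linear Convergence for the Primal-Dual Steepest Descent Algorithm in the Fully Quadratic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proved that the primal-dual steepest descent algorithm converges globally and linearly on fully quadratic extended linear-quadratic programs. With perfect line search or the prescribed fixed step, the ratio is $1-\theta$ under forward feedback and $(1-\theta)/(1+\theta)$ under backward feedback, where $\theta$ depends only on a coupling constant. We give a short, self-contained proof that follows one sequence at a time and makes no use of feedback. One inequality, known from dual coordinate ascent, bounds the objective at two points of the search segment, and convexity does the rest. For the same problems and step rules this gives the ratio $(1-\theta)^2$, which implies both of Zhu's estimates. It holds for every update that is no worse than the line search point. With Zhu's adaptive step rule, every such update attains the ratio previously proved for backward feedback.

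**Keywords.** Extended linear-quadratic programming, primal-dual steepest descent, conditional gradient method, linear convergence.

## 1. Introduction.

The primal-dual steepest descent (PDSD) algorithm of Zhu and Rockafellar [2] seeks a saddle point of

$$L(u,v)=p\cdot u+\tfrac12\,u\cdot Pu+q\cdot v-\tfrac12\,v\cdot Qv-v\cdot Ru \tag{1.1}$$

over $U\times V\subset\mathbb R^n\times\mathbb R^m$. In doing so it solves the pair of problems

$$(\mathcal P)\qquad \text{minimize } f(u):=\sup_{v\in V}L(u,v)\ \text{ over } u\in U,$$

$$(\mathcal Q)\qquad \text{maximize } g(v):=\inf_{u\in U}L(u,v)\ \text{ over } v\in V.$$

Throughout, the problems are *fully quadratic*: $P$ and $Q$ are symmetric and positive definite. The sets $U$ and $V$ are nonempty, closed and convex. In extended linear-quadratic programming they are also polyhedral, but we do not need this. Put

$$\gamma:=\|Q^{-1/2}RP^{-1/2}\|,\qquad s:=\gamma^2,\qquad
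\theta:=\begin{cases}1-s&\text{if } s\le\frac12,\\[2pt] \dfrac1{4s}&\text{if } s\ge\frac12.\end{cases} \tag{1.2}$$

The main theorem of Zhu [1, Theorem 3.1] concerns perfect line search and a fixed step length, and it has two parts. Under forward feedback, each iteration multiplies the primal and dual errors by at most $1-\theta$. Under backward feedback, it multiplies the duality gap by at most $(1-\theta)/(1+\theta)$. Both parts include a corresponding bound on the distance to the saddle point. A companion result [1, Theorem 3.2] treats adaptive step lengths.

Zhu's proof starts from a descent estimate modeled on Rockafellar and Wets [3]. That estimate has a quadratic remainder, which a second inequality bounds by a duality gap. The primal and dual estimates are then added to give a recursion involving two gaps, and the two feedback schemes are analyzed separately. Strong duality and the distance estimate are quoted from earlier work, including [3, 4].

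Without feedback, each half of the algorithm is what is now called a generalized conditional gradient method; see Bach [5]. Peña [6, Section 3.2] obtains the ratio $1-\theta$ for that method with exact line search. Zhao and Q. Zhu [7, Theorem 3.1] obtain it for a variant with dual averaging. Both control the remainder by a gap, as [1] does. Chen and Xu [8] use a mirror descent interpretation to analyze and accelerate the method.

The closest source for our argument is the key lemma of Shalev-Shwartz and Zhang on dual coordinate ascent [9, Lemma 1], extended to blocks in [10]. With a single block it shows that steps of length at most $1/(1+s)$ leave no remainder. Proposition 2.1 below is that inequality in saddle point form. The device of reading it backwards, as a bound on the duality gap, is also theirs. The ratio it gives directly is $s/(1+s)$. This is weaker than Zhu's second ratio when $0<s<\frac12$, and Zhu's fixed step exceeds $1/(1+s)$ when $0<s<1$.

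Our addition is to apply the same inequality once more, on the dual side. This bounds $f$ at the far end of the search segment, and linear interpolation then covers the longer steps. We have not found this step, or the resulting ratio, in the works cited. It makes the remainder estimate, the coupled recursion and the distinction between feedback schemes unnecessary. Strong duality follows from the same inequality, so no result from the literature is assumed.

Section 2 describes the algorithm and proves the estimate along a search segment. Section 3 deduces the convergence theorems. Section 4 discusses sharpness and other update schemes.

## 2. The Algorithm and an Estimate Along Its Search Segment.

Write $\|w\|_M=(w\cdot Mw)^{1/2}$, so that $|h\cdot Rd|\le\gamma\|h\|_Q\|d\|_P$. Positive definiteness makes the best responses

$$F(u):=\operatorname*{argmax}_{v\in V}L(u,v),\qquad G(v):=\operatorname*{argmin}_{u\in U}L(u,v)$$

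well defined. In particular $f$ is finite, and it is convex as a supremum of convex functions. In the expansion of $L(u,\cdot)$ about its maximizer $F(u)$, the linear term is nonpositive on $V$. Therefore

$$L(u,y)\le f(u)-\tfrac12\|y-F(u)\|_Q^2\qquad\text{for all } y\in V. \tag{2.1}$$

For $\alpha,\beta\in[0,1]$, the points of the two search segments are

$$u_\alpha:=(1-\alpha)u+\alpha\,G(F(u)),\qquad v_\beta:=(1-\beta)v+\beta\,F(G(v)).$$

Two step lengths will recur (with $1/0=+\infty$):

$$\tau:=\frac1{1+s},\qquad \sigma:=\min\Big\{1,\frac1{2s}\Big\}.$$

The function $(v,u)\mapsto-L(u,v)$ again has the form (1.1), with the same $\gamma$. Passing to it exchanges $f$ with $-g$ and $F$ with $G$. Every primal statement therefore has a dual counterpart, which we invoke "by symmetry."

**Proposition 2.1** (chord inequality; compare [9, 10]). *For $u\in U$ and $0\le\alpha\le\tau$,*

$$f(u_\alpha)\le(1-\alpha)f(u)+\alpha\,g(F(u)). \tag{2.2}$$

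*Proof.* Let $v=F(u)$ and $d=G(v)-u$. Take any $y\in V$ and put $h=y-v$. From (1.1) we have the identities

$$\begin{aligned}
L(u_\alpha,v)&=(1-\alpha)f(u)+\alpha g(v)-\tfrac12\alpha(1-\alpha)\|d\|_P^2,\\
L(u_\alpha,y)-L(u_\alpha,v)&=L(u,y)-f(u)-\alpha\,h\cdot Rd.
\end{aligned}$$

Add them and use (2.1). Since $\alpha\le\tau$ means $1-\alpha\ge\alpha\gamma^2$, the result is

$$L(u_\alpha,y)\le(1-\alpha)f(u)+\alpha g(v)-\tfrac12\big(\alpha\gamma\|d\|_P-\|h\|_Q\big)^2 .$$

Drop the square and maximize over $y$. ∎

The next facts are classical [3, 4]. We derive them from (2.2) to keep the paper self-contained.

**Proposition 2.2** (duality and distance). *Problems $(\mathcal P)$ and $(\mathcal Q)$ have unique solutions $\bar u$ and $\bar v$, with $f(\bar u)=g(\bar v)$. For all $u\in U$ and $v\in V$,*

$$\|u-\bar u\|_P^2+\|v-\bar v\|_Q^2\le2\big(f(u)-g(v)\big). \tag{2.3}$$

*Proof.* The function $f$ is continuous and dominates a coercive quadratic, so it has a minimizer $\bar u$ on $U$. Put $\bar v=F(\bar u)$. Then (2.2) with $u=\bar u$ and $\alpha=\tau$ forces $f(\bar u)\le g(\bar v)$. But $g(v)\le L(u,v)\le f(u)$ on $U\times V$. Hence $f(\bar u)=L(\bar u,\bar v)=g(\bar v)$, so $\bar v$ solves $(\mathcal Q)$ and $\bar u=G(\bar v)$. By (2.1),

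$$g(v)\le L(\bar u,v)\le f(\bar u)-\tfrac12\|v-\bar v\|_Q^2,$$

and by symmetry $f(u)\ge g(\bar v)+\frac12\|u-\bar u\|_P^2$. Subtracting gives (2.3), and with it uniqueness. ∎

The six variants of the algorithm in [1] are as follows.

**PDSD Algorithm.**

*Step 0 (initialization).* Take $u^0\in U$, $v^0\in V$ and $\nu=0$. Fix a step rule and an update scheme. For rule (iii), fix $\delta\in(0,1)$ and put $\alpha_{-1}=\beta_{-1}=1$.

*Step 1 (optimality test).* Stop if $\min\{f(u^\nu),f(G(v^\nu))\}=\max\{g(v^\nu),g(F(u^\nu))\}$. The points attaining these values are then optimal.

*Step 2 (line search).* Set $\hat u^{\nu+1}=u^\nu_{\alpha_\nu}$ and $\hat v^{\nu+1}=v^\nu_{\beta_\nu}$, with step lengths given by the chosen rule.

- (i) *Perfect line search:* $\alpha_\nu$ minimizes $f(u^\nu_\alpha)$ and $\beta_\nu$ maximizes $g(v^\nu_\beta)$ on $[0,1]$.
- (ii) *Fixed steps:* $\alpha_\nu=\beta_\nu=\sigma$.
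- (iii) *Adaptive steps:* $\alpha_\nu$ and $\beta_\nu$ are the largest numbers of the forms $\alpha=\alpha_{\nu-1}\delta^j$ and $\beta=\beta_{\nu-1}\delta^k$, with integers $j,k\ge0$, such that

$$\begin{aligned}
f(u^\nu_\alpha)&\le f(u^\nu)-\tfrac\alpha2\big(f(u^\nu)-g(F(u^\nu))\big),\\
g(v^\nu_\beta)&\ge g(v^\nu)+\tfrac\beta2\big(f(G(v^\nu))-g(v^\nu)\big).
\end{aligned}$$

*Step 3 (update).* Compare points by their objective values.

1. *Forward feedback:* $u^{\nu+1}$ is the better of $\hat u^{\nu+1}$ and $G(\hat v^{\nu+1})$, and $v^{\nu+1}$ is the better of $\hat v^{\nu+1}$ and $F(\hat u^{\nu+1})$.
2. *Backward feedback:* $u^{\nu+1}$ is the better of $\hat u^{\nu+1}$ and $G(v^\nu)$, and $v^{\nu+1}$ is the better of $\hat v^{\nu+1}$ and $F(u^\nu)$.

Increase $\nu$ by one and go to Step 1.

All that we use about Step 3 is

$$u^{\nu+1}\in U,\quad v^{\nu+1}\in V,\qquad f(u^{\nu+1})\le f(\hat u^{\nu+1}),\quad g(v^{\nu+1})\ge g(\hat v^{\nu+1}). \tag{2.4}$$

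It therefore suffices to study a single search segment. For $u\in U$ define the nonnegative errors

$$a:=f(u)-f(\bar u),\qquad b:=g(\bar v)-g(F(u)),\qquad \varphi(\alpha):=f(u_\alpha)-f(\bar u). \tag{2.5}$$

**Lemma 2.3.** *If $0\le\alpha\le\tau$, then*

$$\varphi(\alpha)\le(1-\alpha)a-\alpha b. \tag{2.6}$$

*If $\tau<\alpha\le1$ and $\alpha s\le1$, then $s>0$, the number $t:=b/s$ lies in $[0,a]$, and*

$$\varphi(\alpha)\le(1-\alpha)(a-t)+(\alpha s)^2\,t. \tag{2.7}$$

*In either case $\varphi(\alpha)\le\max\{1-\alpha,(\alpha s)^2\}\,a$.*

*Proof.* Inequality (2.6) restates (2.2). At $\alpha=\tau$ it gives $0\le\varphi(\tau)\le\tau(sa-b)$, so $b\le sa$. Thus applying $F$ multiplies the error of a feasible point by at most $s$. By symmetry so does applying $G$, and hence $\varphi(1)\le sb$.

Now let $\tau<\alpha\le1$ and $\alpha s\le1$. Then $s>0$ because $\tau<1$, and the bounds just obtained read

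$$0\le t\le a,\qquad \varphi(\tau)\le(1-\tau)(a-t),\qquad \varphi(1)\le s^2t.$$

Write $\alpha=(1-\lambda)\tau+\lambda$ with $0<\lambda\le1$. Then

$$1-\lambda=\frac{1-\alpha}{1-\tau}=(1-\alpha)\Big(1+\frac1s\Big)\ge1-\alpha^2, \tag{2.8}$$

so $\lambda\le\alpha^2$. The convexity inequality $\varphi(\alpha)\le(1-\lambda)\varphi(\tau)+\lambda\varphi(1)$ now gives (2.7). ∎

## 3. Global Linear Convergence.

We say that the iterates *converge with ratio $\rho$* if, at every iteration performed,

$$\begin{aligned}
f(u^{\nu+1})-f(\bar u)&\le\rho\,\big(f(u^\nu)-f(\bar u)\big),\\
g(\bar v)-g(v^{\nu+1})&\le\rho\,\big(g(\bar v)-g(v^\nu)\big).
\end{aligned} \tag{3.1}$$

Adding these inequalities gives

$$f(u^{\nu+1})-g(v^{\nu+1})\le\rho\,\big(f(u^\nu)-g(v^\nu)\big), \tag{3.2}$$

and induction together with (2.3) then gives

$$\|u^{\nu+1}-\bar u\|_P^2+\|v^{\nu+1}-\bar v\|_Q^2\le2\rho^{\nu+1}\big(f(u^0)-g(v^0)\big). \tag{3.3}$$

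**Theorem 3.1** (perfect line search and fixed steps). *For a fully quadratic problem, use rule (i) or (ii) and any update satisfying (2.4). Then (3.1)–(3.3) hold with*

$$\rho=\max\{1-\sigma,(\sigma s)^2\}\ \le\ (1-\theta)^2\ \le\ \frac{1-\theta}{1+\theta}\ \le\ 1-\theta. \tag{3.4}$$

*Proof.* Under either rule $f(u^{\nu+1})\le f(u^\nu_\sigma)$. Lemma 2.3 with $u=u^\nu$ and $\alpha=\sigma$ gives the first line of (3.1), and the second follows by symmetry. If $s\le\frac12$, then $\rho=s^2=(1-\theta)^2$. Otherwise $\sigma=2\theta<1$, and $\rho=\max\{1-2\theta,\frac14\}\le(1-\theta)^2$. The remaining inequalities hold for every $\theta\in[0,1]$. ∎

This contains all of [1, Theorem 3.1]. Part (a) there is (3.1) and (3.3) with ratio $1-\theta$, for forward feedback. Part (b) is (3.2) and (3.3) with ratio $(1-\theta)/(1+\theta)$, for backward feedback. (The term $g(u^0)$ in the distance bounds of [1] is a misprint for $g(v^0)$.)

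The same lemma handles the adaptive rule. Put

$$c:=\frac{\delta\sigma}2=\delta\min\Big\{\frac12,\frac1{4s}\Big\},$$

which is the quantity written $\delta\tilde\theta(\gamma^2)$ in [1].

**Theorem 3.2** (adaptive steps). *For a fully quadratic problem, use rule (iii) with $\delta\in(0,1)$ and any update satisfying (2.4).*

(a) *The step lengths $\alpha_\nu$ and $\beta_\nu$ are well defined, nonincreasing and greater than $\delta\sigma$. They change only finitely often.*

(b) *The estimates (3.1)–(3.3) hold with $\rho=(1-c)/(1+c)$, and hence also with $1-c$.*

*Proof.* By symmetry we need only treat the primal sequence. In the notation (2.5) with $u=u^\nu$, the acceptance test is

$$\varphi(\alpha)\le a-\tfrac\alpha2(a+b). \tag{3.5}$$

(a) Every $\alpha\in[0,\sigma]$ passes the test. For $\alpha\le\tau$ this follows from (2.6). For $\tau<\alpha\le\sigma$, the right side of (3.5) equals

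$$\big(1-\tfrac\alpha2\big)(a-t)+\big(1-\tfrac\alpha2-\tfrac{\alpha s}2\big)t.$$

This dominates the right side of (2.7), because $(\alpha s)^2\le\frac14\le1-\frac\alpha2-\frac{\alpha s}2$.

The usual backtracking argument, as in [1], now applies. Only trial values above $\sigma$ can be rejected, so each search ends, and $\alpha_\nu>\delta\sigma$ by induction. The $\alpha_\nu$ form a nonincreasing sequence in $\{1,\delta,\delta^2,\dots\}$, and only finitely many of these numbers exceed $\delta\sigma$.

(b) Let $\alpha=\alpha_\nu$, so that $\alpha>2c$ and (3.5) holds. We must show that $\varphi(\alpha)\le\rho a$. Since $\rho=1-c(1+\rho)\ge1-2c$, three cases are immediate.

- If $\alpha\le\tau$, then (2.6) gives $\varphi(\alpha)\le(1-2c)a$.
- If $\alpha s>1$, then $\alpha>4c$, and (3.5) gives $\varphi(\alpha)\le(1-2c)a$.
- If $b\ge\rho a$, then (3.5) gives $\varphi(\alpha)\le a-c(1+\rho)a=\rho a$.

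In the remaining case $b<\rho a$ and (2.7) applies. Using $\alpha s\le1$ and the number $\lambda$ of (2.8), we get

$$\varphi(\alpha)\le(1-\alpha)(a-b/s)+\alpha b=(1-\lambda)(1-\tau)a+\lambda b.$$

Finally, $1/c\ge\max\{2,4s\}\ge1+2s$ implies $\rho\ge s/(1+s)=1-\tau$. So the right side is at most $\rho a$. ∎

This contains all of [1, Theorem 3.2], where the ratio is $1-c$ for forward feedback and $(1-c)/(1+c)$ for backward feedback. For this companion theorem our argument is about as long as Zhu's. The gain is that the better ratio holds for each sequence separately and requires no feedback.

## 4. Sharpness and Other Update Schemes.

Condition (2.4) allows the plain update $u^{\nu+1}=\hat u^{\nu+1}$, $v^{\nu+1}=\hat v^{\nu+1}$, which is called PDSD–0 in [1]. For this update with rule (ii), the ratio $\rho$ in (3.4) cannot be lowered in (3.1) when $s\le\frac12$ or $s\ge\frac23$. To see this, take $n=m=1$, $P=Q=1$, $R=\gamma$ and $q=0$.

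- For $s\le\frac12$, let $p=0$ and $U=V=\mathbb R$. Then $f(u)=\frac12(1+s)u^2$ and $u_\sigma=-su$. Each step multiplies the error by exactly $s^2=\rho$.
- For $s\ge\frac23$, let $p=1$, $U=[0,\infty)$ and $V=\{0\}$. Then $f(u)=u+\frac12u^2$ and $u_\sigma=(1-\sigma)u$. The quotient of successive errors tends to $1-\sigma=\rho$ as $u\downarrow0$.

We make no sharpness claim for $\frac12<s<\frac23$, for the other step rules, or for updates with feedback.

The scheme with four line searches in [1, Section 4] also satisfies (2.4), so Theorem 3.1 applies to it. We do not reprove the separate estimate given there for that scheme.

In the experiments of [1], forward and backward feedback performed about equally, although their proved ratios differed. Theorems 3.1 and 3.2 give the two schemes the same guarantee. Those experiments also show that either kind of feedback is considerably better than none, and the worst-case bounds proved here do not explain that advantage.
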